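# How Much Small Data Can Help: On the Complexity of Learning Generalized Context Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsimonious context trees (PCTs) and their restricted variants, $k$-GCTs and $k^+$-GCTs, are learned by dynamic programming in time exponential in the depth. The cost is known to drop when data are scarce. We ask how far it can drop in the worst case, for a fixed alphabet of size $\sigma$ and the AIC or BIC score. For each of these classes, ordinary context trees excepted, we give an explicit function $\Lambda$ with two properties for all $1<\beta\le\sigma$. (i) An optimal tree of depth $d$ can be learned from at most $\beta^d$ samples in $\Lambda(\beta)^d\,\mathrm{poly}(d)$ operations. (ii) No smaller base is possible, unless the satisfiability of Boolean formulas of small linear depth can be decided exponentially faster than by exhaustive search. The lower bound holds already for deciding whether any tree beats the independence model, and also for finding an optimal tree for a single sequence. For PCTs over the DNA alphabet, the base is $8\beta$ when $\beta\le1.71$ and $15$ when $\beta\ge2.07$. The same construction shows that learning is NP-hard for all these classes.

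## 1. Introduction

Context trees (CTs) represent a conditional distribution by grouping those words of the conditioning variables that predict the response alike (Rissanen, 1983). An optimal CT can be found in polynomial time. Parsimonious context trees (PCTs) permit many more groupings, as their nodes are labeled by sets of symbols (Bourguignon & Robelin, 2004). This flexibility improves prediction (Eggeling et al., 2013), but the basic dynamic programming (DP) algorithm visits about $(2^\sigma-1)^d$ nodes for alphabet size $\sigma$ and depth $d$.

Eggeling, Koivisto & Grosse (2015) showed that scarce data can be turned into a computational advantage. They memoized subproblems by their data subsets and introduced two intermediate classes, the $k$-GCTs and $k^+$-GCTs. For $k$-GCTs on uniformly random data they bounded the expected number of subproblems, noting that their reasoning fails in the worst case. Pruning by score bounds later brought further speedups on typical data (Eggeling & Koivisto, 2016; Eggeling et al., 2019). These results leave open how much any algorithm can gain from a small sample, or from restricting the trees.

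We are not aware of an earlier hardness proof for these learning problems. Those for decision trees (Hyafil & Rivest, 1976; Kobourov et al., 2022) concern trees that choose their own variable order. Tight conditional bounds are known for finding one box of maximum weight (Backurs et al., 2016), but there the dimension is fixed and the coordinates are unbounded. Here the order and the alphabet are fixed, and the objective is a penalized likelihood.

In this work, we determine the best exponential base for every growth rate of the sample size, under an assumption on formula satisfiability. The upper bound comes from counting the contexts that match at least one sample. Our main result is a reduction showing that, in the worst case, essentially all of these contexts can serve as candidate solutions of a satisfiability problem.

The next section fixes the notation. Section 3 gives the upper bound and Section 4 the lower bounds. Section 5 evaluates the bounds for common tree classes, and Section 6 concludes. The lower bounds are proved in full in the Supplement.

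## 2. Generalized Context Trees and Their Scores

Fix the alphabet $\Sigma=\{0,\dots,\sigma-1\}$, $\sigma\ge2$. A *PCT* of depth $d$ is a rooted tree with all leaves at level $d$, in which the children of each inner node are labeled by the parts of a partition of $\Sigma$. The labels $C_1,\dots,C_j$ on the path to a node form its *context*, which we identify with the set $C_1\times\cdots\times C_j\subseteq\Sigma^j$. A tree or subtree is *trivial* if all labels below its root are $\Sigma$. The trivial tree is the independence model. We write $|T|$ for the number of leaves of $T$.

To treat all classes at once, fix a set $K$ with $\{1\}\subsetneq K\subseteq\{1,\dots,\sigma\}$. A label is *admissible* if its size is in $K$, and a context is admissible if all its labels are. Let $\mathcal F$ be the family of admissible labels. A *$K$-tree* is a PCT in which every node with an inadmissible label has a trivial subtree. The choices $K=\{1,\dots,\sigma\}$, $\{1,\dots,k\}$ and $\{1,\dots,k,\sigma\}$ give the PCTs, $k$-GCTs and $k^+$-GCTs. The excluded choice $K=\{1\}$ corresponds to CTs.

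The data are a list of $n$ *samples*, each consisting of a word in $\Sigma^d$ and a response in $\Sigma$. In particular, the samples may be all windows of length $d+1$ of a *single sequence*. The last symbol of a window is then the response, and level $j$ tests the symbol $j$ places before it.

Let $n_{Ca}$ count the samples with word in $C$ and response $a$, and let $n_C=\sum_an_{Ca}$. An optimal tree maximizes the score

$$\sum_{\text{leaves }C}\Big(\sum_{a\in\Sigma} n_{Ca}\ln\frac{n_{Ca}}{n_C}-\lambda\Big),$$

where terms with $n_{Ca}=0$ vanish. The penalty is $\lambda=\sigma-1$ for AIC (Akaike, 1974) and $\lambda=\frac{\sigma-1}{2}\ln n$ for BIC (Schwarz, 1978). All our results hold for either score. Constants may depend on $\sigma$ and $K$.

## 3. Dynamic Programming over Occupied Contexts

Call a context *occupied* if it matches at least one sample. For a context $C$ of length $j$, let $\mu(C)=|C|/\sigma^j$. Define

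$$\Psi(t)=\sum_{S\in\mathcal F}\Big(\frac{|S|}{\sigma}\Big)^t,\qquad \Lambda(\beta)=\min_{0\le t\le1}\beta^t\,\Psi(t).$$

Since $\Psi(t)>\sigma^{1-t}$, we have $\Lambda(\beta)>\beta$ for $1\le\beta\le\sigma$.

### 3.1. Counting Occupied Contexts

Permute the alphabet at random, independently at each position. This leaves the number of occupied admissible contexts unchanged and makes each sample word uniformly distributed. A fixed context $C$ is then occupied with probability at most $\min\{1,n\mu(C)\}\le(n\mu(C))^t$, for any $t\in[0,1]$. Summing over $C$ shows that every data set has at most $n^t\Psi(t)^j$ occupied admissible contexts of length $j$. If $n\le\beta^d$ and $j\le d$, the best $t$ makes this at most $\Lambda(\beta)^d$.

### 3.2. Computing the Counts

Scanning the matching samples at every node would be too slow. We instead use Yates's algorithm, restricted to nonzero entries in the manner of Björklund et al. (2010).

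Let table $j$ hold the response counts of those occupied contexts of length $d$ whose first $j$ labels are admissible and whose other labels are singletons. Table $0$ is read from the data. To obtain table $j$, add each entry of table $j-1$ to all entries obtained by replacing its $j$th label with an admissible superset. By Section 3.1, each table has at most $\Lambda(\beta)^d$ entries. Summing over singleton extensions then gives the counts of shorter admissible contexts, and of their extensions by one arbitrary label.

Now run the basic DP on the occupied admissible contexts only. At each of them, choose the best of the constantly many partitions of $\Sigma$. A child that is unoccupied or has an inadmissible label receives the trivial subtree. This proves the following.

**Theorem 1** *Let $1<\beta\le\sigma$. An optimal $K$-tree of depth $d$ can be learned from at most $\beta^d$ samples in $\Lambda(\beta)^d\,\mathrm{poly}(d)$ operations, counting arithmetic on scores at unit cost.*

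## 4. Lower Bounds

One might hope to beat Theorem 1 by merging equal subproblems, by pruning with score bounds, or by algebraic methods. Merging alone cannot lower the base, as we show at the end of Supplement A. To address arbitrary algorithms we need a hardness assumption.

### 4.1. The Assumption

The Strong Exponential Time Hypothesis would once have been the customary choice. Recent preprints, however, report subexponential algorithms for satisfiability at every fixed clause width (see MIT Hardness Group et al., 2026, and arXiv:2612.34699). We therefore follow Abboud et al. (2016) and reduce from a much more expressive problem. A *formula* is a binary tree of AND and OR gates with literals at its leaves.

**Formula Hypothesis** *There is no $\eta>0$ such that the satisfiability of formulas with $v$ variables and depth at most $\eta v$ can be decided in time $O(2^{(1-\eta)v})$.*

Such formulas may have exponentially many gates. For large $v$, they express all CNFs of unbounded width with $2^{o(v)}$ clauses and all bounded fan-in circuits of depth $o(v)$. To our knowledge, the new algorithms do not extend to them. We state the main result as an implication, which holds whatever the status of the hypothesis.

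### 4.2. Main Results

Our construction divides the levels into a long upper part and a short lower part. In the upper part, about $\Lambda(\beta)^d$ admissible contexts encode truth assignments. In the lower part, optimal pruning evaluates the formula on the encoded assignment. The main obstacle is that a tree may pool exponentially many samples in a context that encodes nothing. We arrange the responses so that every such pool either cancels or is diluted.

**Theorem 2** *Let $1<\beta\le\sigma$ and $1\le\Gamma<\Lambda(\beta)$. There are $\eta,\gamma>0$ with the following property. Suppose that one of these tasks can be solved in time $O(\Gamma^d)$ for all inputs with at most $\beta^d$ samples:*

*(a) distinguishing data on which the trivial tree is the unique optimum among all PCTs from data on which some $K$-tree exceeds its score by at least $2^{\gamma d}$;*

*(b) finding an optimal $K$-tree when the samples are the windows of a single sequence.*

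*Then the satisfiability of formulas with $v$ variables and depth at most $\eta v$ can be decided in time $O(2^{(1-\eta)v})$.*

Under the Formula Hypothesis, the base in Theorem 1 is thus optimal for every $\sigma$, $K$ and $\beta$. By part (a), the base cannot be lowered even if we only estimate the optimal score within an additive error of $2^{o(d)}$. Nor does it help to accept any PCT that scores at least as well as the best $K$-tree.

With polynomially many samples, the construction gives a classical hardness result.

**Theorem 3** *For every fixed $\sigma\ge2$ and $K\supsetneq\{1\}$, it is NP-hard to decide whether some $K$-tree scores higher than the trivial tree. Finding an optimal $K$-tree is NP-hard also for a single sequence.*

## 5. Case Studies

Let $B=\Psi(1)$, which is the number of admissible labels containing a given symbol. The function $t\ln\beta+\ln\Psi(t)$ is convex, so its derivatives at $t=1$ and $t=0$ give two thresholds:

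$$\Lambda(\beta)=B\beta\ \text{ for }\beta\le\beta_-=e^{-\Psi'(1)/\Psi(1)},\qquad \Lambda(\beta)=|\mathcal F|\ \text{ for }\beta\ge\beta_+=e^{-\Psi'(0)/\Psi(0)}.$$

*Table 1.* Bases and rounded thresholds for binary and DNA data.

| $\sigma$ | Class | $B$ | $\lvert\mathcal F\rvert$ | $\beta_-$ | $\beta_+$ |
|---|---|---|---|---|---|
| 2 | PCT | 2 | 3 | 1.414 | 1.587 |
| 4 | 2-GCT | 4 | 10 | 2.378 | 2.639 |
| 4 | $2^+$-GCT | 5 | 11 | 2.000 | 2.416 |
| 4 | PCT | 8 | 15 | 1.718 | 2.062 |

For very small data, Section 3 gives the cost $nB^d\,\mathrm{poly}(d)$. Taking $\beta$ close to $1$ in Theorem 2 shows that time $(B-\varepsilon)^d\,\mathrm{poly}(n,d)$ is impossible under the Formula Hypothesis. Here $B=2^{\sigma-1}$ for PCTs and, when $\sigma\ge3$, $B=\sigma$ for 2-GCTs and $B=\sigma+1$ for $2^+$-GCTs. Allowing a 2-GCT to jump over a position therefore raises the base by exactly one.

At the other end, the worst-case advantage of scarcity disappears while the data are still exponentially sparse. Under the same hypothesis, DNA data with $2.07^d$ samples, against $4^d$ possible words, already force the base $15$ of the basic DP for PCTs.

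## 6. Concluding Remarks

Under the Formula Hypothesis, the worst-case number of occupied admissible contexts determines the exponential cost of learning generalized context trees. Scarce data and restricted labels lower the base exactly as far as they lower this number.

The results are asymptotic and concern constructed data, so they do not conflict with the speedups observed in practice. As the alphabet is fixed, they say nothing about the $3^\sigma$ cost of alphabet partitioning. The proof also uses that all leaves pay the same penalty, which leaves factorized NML and Bayesian scores open.

## References

Abboud, A., Hansen, T. D., Vassilevska Williams, V., and Williams, R. Simulating branching programs with edit distance and friends: or: a polylog shaved is a lower bound made. In *Proc. STOC*, 2016.

Akaike, H. A new look at the statistical model identification. *IEEE Trans. Automatic Control*, 19:716–723, 1974.

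*A refutation of #ETH via ring CSPs, and its algorithmic consequences.* Preprint, arXiv:2612.34699, 2026.

Backurs, A., Dikkala, N., and Tzamos, C. Tight hardness results for maximum weight rectangles. In *Proc. ICALP*, 2016.

Björklund, A., Husfeldt, T., Kaski, P., and Koivisto, M. Trimmed Moebius inversion and graphs of bounded degree. *Theory Comput. Syst.*, 47:637–654, 2010.

Bourguignon, P.-Y. and Robelin, D. Modèles de Markov parcimonieux. In *Proc. JOBIM*, 2004.

Eggeling, R. and Koivisto, M. Pruning rules for learning parsimonious context trees. In *Proc. UAI*, 2016.

Eggeling, R., Gohr, A., Bourguignon, P.-Y., Wingender, E., and Grosse, I. Inhomogeneous parsimonious Markov models. In *Proc. ECMLPKDD*, 2013.

Eggeling, R., Koivisto, M., and Grosse, I. Dealing with small data: On the generalization of context trees. In *Proc. ICML*, pp. 1245–1253, 2015.

Eggeling, R., Grosse, I., and Koivisto, M. Algorithms for learning parsimonious context trees. *Machine Learning*, 108, 2019.

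Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

Hyafil, L. and Rivest, R. L. Constructing optimal binary decision trees is NP-complete. *Inform. Process. Lett.*, 5:15–17, 1976.

Kobourov, S. G., Löffler, M., Montecchiani, F., Pilipczuk, M., Rutter, I., Seidel, R., Sorge, M., and Wulms, J. The influence of dimensions on the complexity of computing decision trees. arXiv:2205.07756, 2022.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., and Lynch, J. ETH is dead, long live SH. arXiv:2611.02650, 2026.

Rissanen, J. A universal data compression system. *IEEE Trans. Inform. Theory*, 29:656–664, 1983.

Schwarz, G. Estimating the dimension of a model. *Annals of Statistics*, 6:461–464, 1978.

Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47:85–93, 1986.

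## Supplement

For a function $f$ on words and a context $C$, write $f(C)=\sum_{x\in C}f(x)$. The bracket $[\,\cdot\,]$ is $1$ if its condition holds and $0$ otherwise. Two words are *neighbors* if they differ in exactly one position.

### A. Many Contexts from Few Words

The first lemma combines the method of types with random isolation in the spirit of Valiant & Vazirani (1986).

**Lemma 1** *Let $1\le\beta<\sigma$. For every $b\ge2$ there are a set $Z\subseteq\Sigma^b\setminus\{0^b\}$ with $1\le|Z|\le\beta^b$ and a family $\mathcal L$ of $2^\ell$ admissible contexts of length $b$, each containing exactly one word of $Z$, where $\ell$ is an integer and*

$$\ell\ge b\log_2\Lambda(\beta)-O(\log b).$$

*Proof.* Let $t$ attain the minimum defining $\Lambda(\beta)$. Put $\pi(S)=\mu(S)^t/\Psi(t)$ for $S\in\mathcal F$, and

$$\zeta=\ln\beta+\sum_S\pi(S)\ln\mu(S).$$

This is the derivative of $t\ln\beta+\ln\Psi(t)$ at the minimizer. Hence $\zeta\ge0$ if $t<1$ and $\zeta\le0$ if $t>0$, so that $\min\{0,\zeta\}=t\zeta$. The entropy of $\pi$ is $\ln\Lambda(\beta)-t\zeta$.

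Choose nonnegative integers $b_S=b\pi(S)+O(1)$ with sum $b$. Consider the contexts that use each label $S$ exactly $b_S$ times. By Stirling's formula, there are at least $\Lambda(\beta)^be^{-bt\zeta}/\mathrm{poly}(b)$ of them. They share one value $\mu$ of $\mu(C)$, and $\beta^b\mu=e^{b\zeta+O(1)}$.

Draw $u=\lfloor\min\{\beta^b,1/\mu\}\rfloor\ge1$ independent uniform words, and let $Z$ be the set of words drawn. Each of our contexts receives exactly one draw with probability

$$u\mu(1-\mu)^{u-1}\ge\frac{u\mu}{e}\ge\frac{\min\{1,\beta^b\mu\}}{2e}=\Omega(e^{bt\zeta}).$$

So for some outcome, at least $\Lambda(\beta)^b/\mathrm{poly}(b)$ of them contain exactly one word of $Z$. Discard at most half to leave a power of two. Finally, some word lies outside $Z$ because $\beta<\sigma$. Permute the alphabet at each position so that this word becomes $0^b$. ∎

The lemma already limits memoization. Given $1<\beta\le\sigma$ and $\Gamma<\Lambda(\beta)$, choose $1<\beta'<\beta$ with $\Lambda(\beta')>\Gamma$. This is possible because $\Lambda(\beta')\ge\Lambda(\beta)\beta'/\beta$. Apply the lemma to $\beta'$, with $b$ so large that $2^\ell\ge\Gamma^b$. For $d=mb$, take one sample for each word of $m$ blocks that has at most one block outside $Z$. There are at most $m\sigma^b|Z|^m\le\beta^d$ such words when $m$ is large. Each context in $\mathcal L^m$ is recovered by projecting its matching words onto the blocks. Hence at least $\Gamma^d$ distinct data subsets occur at level $d$.

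### B. Signals That Cannot Be Pooled

In Sections B–E, fix $b$, $Z$ and $\mathcal L$ from Lemma 1, with $\ell\ge1$. Constants may depend on them. For $L\in\mathcal L$, let $z(L)$ be the word of $Z$ in $L$. Put

$$\kappa=\min\{4\sigma b,|Z|\},\qquad q=\lceil\log_2|Z|\rceil,$$

and fix an injection $\iota:Z\to\mathbb F_2^q$. The *checksum* of $(z^1,\dots,z^m)\in Z^m$ is $\sum_i\iota(z^i)$. We split a context of length $mb$ into blocks of length $b$, writing $C=C^1\times\cdots\times C^m$.

**Lemma 2** *For all $m\ge1$ and $c\in\mathbb F_2^q$ there are efficiently computable functions $s:Z^m\to\{-1,0,1\}$ and $N:Z^m\to\{1,\dots,2\kappa^m\}$, extended by zero to $\Sigma^{mb}$, such that $s(C)^2\le N(C)$ for every context $C$. If $C$ contains exactly one word of $Z^m$, and this word has checksum $c$, then $s(C)^2=N(C)=1$.*

*Proof.* We first fix signs $\epsilon:Z\to\{-1,1\}$ such that

$$\Big(\sum_{z\in X\cap Z}\epsilon(z)(-1)^{\omega\cdot\iota(z)}\Big)^2\le\kappa\,|X\cap Z|\tag{1}$$

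for all contexts $X$ of length $b$ and all $\omega\in\mathbb F_2^q$. If $\kappa=|Z|$, any signs work. Otherwise choose them at random. By Hoeffding's (1963) inequality, each instance of (1) fails with probability at most $2e^{-\kappa/2}=2e^{-2\sigma b}$. There are at most $2^{\sigma b}\cdot2\sigma^b\le4^{\sigma b}$ instances, and $2(4/e^2)^{\sigma b}<1$. So suitable signs exist.

For $z\in Z^m$ with checksum $c$, set $s(z)=\prod_i\epsilon(z^i)$ and $N(z)=1$. For all other $z\in Z^m$, set $s(z)=0$ and $N(z)=2\kappa^m$.

Let $u=|C\cap Z^m|$. The claims are immediate for $u\le1$. If $u\ge2$, some block $C^i$ contains at least two words of $Z$. Changing only the $i$th block of a word changes its checksum, so at least half of the $u$ words have a checksum other than $c$. Thus $N(C)\ge\kappa^mu$. On the other hand,

$$s(C)=2^{-q}\sum_{\omega\in\mathbb F_2^q}(-1)^{\omega\cdot c}\prod_{i=1}^m\ \sum_{z\in C^i\cap Z}\epsilon(z)(-1)^{\omega\cdot\iota(z)},$$

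and (1) gives $s(C)^2\le\kappa^mu$. ∎

Let $m\ge2$. A *test* is a triple $(i,L,x)$ with $1\le i\le m$, $L\in\mathcal L$ and $x\in L$. A context $C$ of length $mb$ *passes* it if $x\in C^i\subseteq L$. We also allow the *empty test*, which every context passes. Call $C$ *$c$-valid* if all its blocks lie in $\mathcal L$ and $(z(C^1),\dots,z(C^m))$ has checksum $c$.

**Lemma 3** *For every test, every $c$ and every integer $H\ge1$, there are efficiently computable integer functions $s,N$ on $\Sigma^{mb}$, with $|s|\le N$ pointwise, such that:*

1. *$s(C)^2\le N(C)$ for every context $C$, and $s(C)^2\le N(C)/H$ if $C$ fails the test;*
2. *$s(C)^2=N(C)=1$ if $C$ is $c$-valid and passes the test;*
3. *$N(\Sigma^{mb})\le2\sigma^bH(\kappa|Z|)^m$, and $N$ vanishes on words with two or more blocks outside $Z$.*

*Proof.* For the empty test, use Lemma 2. For a test $(i,L,x)$, define two functions on the $i$th block by

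$$s^*(x')=[x'=x],\qquad N^*(x')=[x'=x]+H\,[x'\notin L].$$

Multiply them, respectively, by the functions of Lemma 2 on the other $m-1$ blocks, taken for the checksum $c+\iota(z(L))$. Sums over a context then factorize. If $C$ passes, then $s^*(C^i)=N^*(C^i)=1$. If it fails, then either $s^*(C^i)=0$, or $s^*(C^i)=1$ and $N^*(C^i)\ge H$. This gives 1. If $C$ is $c$-valid and passes, then $z(C^i)=z(L)$, so the other blocks have the required checksum. This gives 2, and 3 follows from the definitions. ∎

### C. Evaluating Formulas by Pruning

A *reward tree* of depth $r$ is a rooted tree with all leaves at level $r$, whose inner nodes have one or two children. Its edges are labeled $0$ or $1$, with distinct labels on sibling edges. Each leaf thus has an *address* $y\in\{0,1\}^r$. The leaf carries a test and a positive integer *reward* $w_y$.

Let $C$ be a context of length $mb$ and $T$ a PCT of depth $r$. Let $w_C(T)$ be the sum of $w_y$ over the addresses $y$ such that $\{y\}$ is a leaf context of $T$ and $C$ passes the test at $y$. The *value* of the reward tree at $C$ is

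$$V(C)=\max_T\big(w_C(T)-|T|+1\big),$$

where $T$ ranges over all PCTs. Put $\tau=1$ if $\sigma=2$, and $\tau=2$ otherwise.

**Lemma 4** *The maximum is attained by a $K$-tree, and it can be computed bottom-up as follows. A leaf has value $w_y$ if $C$ passes its test, and $0$ otherwise. A node with one child of value $A$, or two children of values $A$ and $A'$, has the respective value*

$${\downarrow}A=\max\{0,A-1\},\qquad\langle A,A'\rangle=\max\{0,\ A-1,\ A'-1,\ A+A'-\tau\}.$$

*Proof.* Use induction on the depth, the case of depth $0$ being clear. If the root of $T$ has $p$ children with subtrees $T_1,\dots,T_p$, then $|T|-1=(p-1)+\sum_i(|T_i|-1)$. A child can collect rewards only if its label is $\{a\}$ for an edge label $a$ at the root of the reward tree. Every other child contributes at most $0$. If $T$ has zero, one or two children of the first kind, then $p-1$ is at least $0$, $1$ or $\tau$, respectively. Equality is reached by placing the remaining symbols, if any, in one child with a trivial subtree. A $K$-tree may always do so. ∎

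**Lemma 5** *There is a constant $r_0$ such that every formula $\varphi$ with at most $m\ell$ variables and depth at most $h$ has a reward tree of depth $r=18h+r_0$ with these properties:*

1. *all addresses have even parity, and all rewards are at most $r+3$;*
2. *if $\varphi$ is unsatisfiable, then $V(C)=0$ for all contexts $C$;*
3. *if $\varphi$ is satisfiable, then $V(C)=2^h$ for some $C\in\mathcal L^m$.*

*The tree can be built in time $2^r\,\mathrm{poly}(r,m)$.*

*Proof.* We first translate $\varphi$ into an expression. Its inputs are the $0/1$ outcomes of tests, and its operations are $a+a'$ and $a\odot a'=\max\{0,a+a'-1\}$.

The indicator $[C^i=L]$ is the $\odot$-product of the tests $(i,L,x)$ over all $x\in L$. Divide the variables into $m$ groups of $\ell$, adding unused variables if needed, and identify $\mathcal L$ with the assignments of one group. For a literal $f$ in group $i$ and $a\in\{0,1\}$, let $f^a$ be the sum of $[C^i=L]$ over those $L$ that give $f$ the value $a$. These expressions have constant depth. For the gates, set

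$$\begin{aligned}(f\wedge g)^1&=f^1\odot g^1,&\qquad(f\wedge g)^0&=f^0+(f^1\odot g^0),\\ (f\vee g)^0&=f^0\odot g^0,&(f\vee g)^1&=f^1+(f^0\odot g^1).\end{aligned}$$

If $C\in\mathcal L^m$ encodes the assignment $\alpha$, then induction gives $f^a=[f(\alpha)=a]$ for every subformula $f$. For any other $C$, the literal expressions of blocks outside $\mathcal L$ are all $0$. Both operations are monotone, so $0\le\varphi^1\le[\varphi(\alpha)=1]$ for any $\alpha$ that agrees with the remaining blocks.

Now apply the doubling $a\mapsto a+a$ to $\varphi^1$, $h$ times. The resulting expression has depth $3h+O(1)$. It vanishes on all contexts if $\varphi$ is unsatisfiable, and equals $2^h$ on every context that encodes a satisfying assignment.

Next we build the reward tree, for the moment with leaves at unequal levels. We represent a number $a\ge0$ by a node of value $2+a$. A leaf with the empty test and reward $3$ supplies the constant $3$, and for $A\ge0$,

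$$\langle A,3\rangle=2+\max\{0,A+1-\tau\}.$$

Taking for $A$ a leaf with reward $\tau$ represents the outcome of that leaf's test. Moreover, $\langle2+a,2+a'\rangle=4-\tau+a+a'$, and hence

$$\big\langle{\downarrow}^j\langle2+a,2+a'\rangle,\ 3\big\rangle=2+\max\{0,\ a+a'+5-2\tau-j\}.$$

The choice $j=5-2\tau$ represents $a+a'$, and $j=6-2\tau$ represents $a\odot a'$. Each operation takes at most six levels. Two unary nodes at the top remove the offset $2$.

For a suitable $r_0$, all leaves now lie at levels less than $r$. Extend a leaf at level $r-j$ by a path of $j\ge1$ edges, and raise its reward by $j$. By Lemma 4, this preserves its value. Label the last edge so that the address has even parity. ∎

### D. The Data Set

Let $\varphi$, $m$, $h$ and $r$ be as in Lemma 5, with $m\ge8$ and $2^{h-1}\ge mb+4$. Put

$$d=mb+r,\qquad P=4^r,\qquad H=P^3,\qquad n_0=8\sigma^{b+1}P^{13}(\kappa|Z|)^m.$$

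The rewards sum to at most $(r+3)2^r\le P$.

Fix a checksum $c$ and a penalty $1\le\lambda\le P$. For each address $y$, let $s_y,N_y$ be the functions of Lemma 3 for the test at $y$. Choose an integer $Q_y$ with

$$(1-3/P)\,\lambda w_y\le H^2/Q_y\le(1-2/P)\,\lambda w_y.\tag{2}$$

The permitted interval for $Q_y$ lies in $[P^4,2P^6]$ and has length at least $P^3$. So $Q_y$ exists and can be found from $O(\log P)$ bits of $\lambda$.

The data set $\mathcal D_c$ contains the following samples for every address $y$ and every $x\in\Sigma^{mb}$:

- at the word $(x,y)$, there are $Q_yN_y(x)+Hs_y(x)$ samples with response $0$ and $Q_yN_y(x)-Hs_y(x)$ with response $1$;
- for each neighbor $y'\in\Sigma^r$ of $y$, at the word $(x,y')$, there are $HQ_yN_y(x)$ further samples with each of the responses $0$ and $1$.

By parity, no neighbor of an address is an address. The number of samples is even. It is at most $\sum_y2\sigma rHQ_yN_y(\Sigma^{mb})\le n_0$, and the samples can be listed in time $n_0\,\mathrm{poly}(d)$.

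By *padding* we mean adding pairs of samples, one with response $0$ and one with response $1$, at a word whose last $r$ symbols do not form an address.

**Lemma 6** *The following hold for the penalty $\lambda$, after any amount of padding. If $\varphi$ is unsatisfiable, then for every $c$ the trivial tree is the unique optimal PCT for $\mathcal D_c$. If $\varphi$ is satisfiable, then for some $c$ a $K$-tree exceeds the score of the trivial tree by at least $2^{h-1}$.*

*Proof.* A leaf with $U+\Delta$ responses $0$ and $U-\Delta$ responses $1$ has maximized log-likelihood $-2U\ln2+g$. Its *gain* $g$ is $0$ if $U=0$. Otherwise, with $\theta=\Delta/U$,

$$g=U\big((1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\big)=U\sum_{j\ge1}\frac{\theta^{2j}}{j(2j-1)}.$$

Up to a constant independent of the tree, the score of $T$ is its total gain minus $\lambda|T|$. Since $|s_y|\le N_y$ and $Q_y\ge P^4$, we always have $|\theta|\le1/P$. Therefore

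$$\Delta^2/U\le g\le(1+P^{-2})\,\Delta^2/U.\tag{3}$$

*Gains of leaves.* Write a leaf context as $C\times Y$, where $Y$ has length $r$. Call the leaf *rewarded* if $Y=\{y\}$ for an address $y$ whose test $C$ passes. We claim that

$$g\le(1-1/P)\lambda w_y\ \text{ for a rewarded leaf},\qquad g\le\lambda/P^2\ \text{ for any other leaf}.\tag{4}$$

Note that $(1+P^{-2})H^2/Q_y\le(1-1/P)\lambda w_y$ by (2). In what follows, read $0/0$ as $0$.

If $Y=\{y\}$ for an address $y$, then $\Delta^2/U=(H^2/Q_y)\,s_y(C)^2/N_y(C)$. Both bounds then follow from (3), Lemma 3 and $w_y/H\le P^{-2}$. If $Y$ is any other singleton, then $\Delta=0$.

If $|Y|\ge2$, then every word in $Y$ has a neighbor in $Y$, because $Y$ is a product set. With sums ranging over the addresses in $Y$, we get

$$\Delta=H\sum_ys_y(C),\qquad U\ge H\sum_yQ_yN_y(C).$$

The Cauchy–Schwarz inequality yields

$$\frac{\Delta^2}{U}\le\frac1H\sum_y\frac{H^2}{Q_y}\,\frac{s_y(C)^2}{N_y(C)}.$$

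Hence $g\le\lambda\sum_yw_y/H\le\lambda/P^2$, which completes the proof of (4).

*Unsatisfiable formulas.* Let $T$ be a nontrivial PCT, so $|T|\ge2$. Let $T_C$ be its subtree at a node of level $mb$ with context $C$. Since $V(C)=0$, we have $w_C(T_C)\le|T_C|-1$. Summing over these nodes, the rewards of all rewarded leaves total at most $|T|-1$. By (4), the total gain of $T$ is at most

$$(1-1/P)\lambda(|T|-1)+\lambda|T|/P^2<\lambda(|T|-1).$$

The trivial tree has nonnegative gain, so it scores strictly higher.

*Satisfiable formulas.* Take $C\in\mathcal L^m$ with $V(C)=2^h$, and take $c$ such that $C$ is $c$-valid. Let $T'$ be a $K$-tree attaining $V(C)$. Build a tree that follows the labels of $C$ and continues with $T'$. At each of the first $mb$ levels, put the remaining symbols, if any, in one sibling with a trivial subtree. This is a $K$-tree with at most $mb+|T'|$ leaves.

By Lemma 3, (2) and (3), its total gain is at least $(1-3/P)\lambda w_C(T')\ge\lambda(w_C(T')-3)$. By (4), the trivial tree has gain at most $\lambda$. The difference of the scores is therefore at least

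$$\lambda\big(w_C(T')-|T'|+1-mb-4\big)=\lambda(2^h-mb-4)\ge2^{h-1}.\qquad∎$$

### E. Embedding the Data in a Single Sequence

Concatenating samples creates many unwanted windows. We tag the wanted ones with a marker and force every optimal tree to isolate it. Put

$$p=3b+r,\qquad D=d+p+2,\qquad\nu=3D(n_0+\sigma D),$$

$$R=2P\sigma D\nu,\qquad n_1=3D(n_0+\sigma DR).$$

None of these numbers depends on $\lambda$.

**Lemma 7** *From $\mathcal D_c$ one can construct, in time $n_1\mathrm{poly}(D)$, a sequence with exactly $n_1$ windows of length $D+1$ that has the following property. Every optimal $K$-tree of depth $D$ for the penalty $\lambda$ contains a node with context $\{10^p1\}$. The subtree of this node is an optimal $K$-tree for a padded version of $\mathcal D_c$.*

*Proof.* Let $M=10^p1$ and $E=10^{d-2}1$. Form the following strings of length $D+1$:

- for each sample of $\mathcal D_c$, its reversed word followed by $M$ and its response;
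- $R$ copies each of $EM0$ and $EM1$;
- $R$ copies of $EM'0$ for each neighbor $M'$ of $M$.

There are at most $n_0+\sigma DR$ strings. Concatenate them with $1^D$ before each, and append ones until there are $n_1$ windows.

Since $0^b\notin Z$, property 3 of Lemma 3 shows that every run of zeros in a word of $\mathcal D_c$ is shorter than $p$. The runs of zeros in $M'0$ have length at most $p+2$, and none of them both has length $p$ and is flanked by ones. Also, $d-2\ge p+3$ because $m\ge8$. Thus $M$ and $E$ occur only where displayed above.

It follows that the windows matching $M$ at the first $p+2$ levels give exactly $\mathcal D_c$ at the remaining levels, together with $R$ balanced pairs at the word $E$. The last $r$ symbols of $E$ have odd parity, so these pairs are padding.

No window meets two of the strings, and at most $n_0+\sigma D$ of the strings are distinct. Hence the windows have at most $\nu$ distinct conditioning words. Splitting every occupied inner node into singletons gives a $K$-tree with at most $\sigma D\nu$ leaves. This tree separates all observed words, so it has the largest possible likelihood. Its total penalty is at most $P\sigma D\nu=R/2$.

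Now suppose a tree has a label of size at least two among the first $p+2$ levels of the path that matches $EM$. Then $EM$ shares its leaf with some $EM'$. The first word is followed $R$ times by each of $0$ and $1$, and the second $R$ times by $0$. Fitted separately, these samples have log-likelihood $-R\ln4$. Under any common distribution, they have at most $-R\ln(27/4)$. No other word can be fitted better than separately, so the tree loses at least $R\ln(27/16)>R/2$ in log-likelihood. It is therefore not optimal.

Every optimal tree thus contains the stated node. The labels on its path are admissible and the score is additive, so its subtree is optimal for the samples that reach it. ∎

### F. Proofs of Theorems 2 and 3

Since $mb\le2^h$, the parameters of Sections D and E satisfy

$$mb\le d\le D\le mb+O(h),\qquad n_0\le n_1\le2^{O(h)}(\kappa|Z|)^m.\tag{5}$$

To obtain an instance of AIC or BIC learning, we either pad $\mathcal D_c$ to exactly $n=n_0$ samples or use the sequence with $n=n_1$ windows. In both cases $n$ is known before the construction, so we can take for $\lambda$ the true penalty at this sample size. By (5), $\lambda=O(h+m)$, whereas $P\ge2^{36h}$ and $2^h\ge m$. Hence $1\le\lambda\le P$ for all large $h$.

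*Proof of Theorem 2.* As $\Lambda(\beta)>\beta$, we may assume $\Gamma\ge\beta$. Choose $1<\beta'<\beta$ with $\Lambda(\beta')>\Gamma$. Apply Lemma 1 to $\beta'$, with a constant $b$ so large that

$$\ell>(b+1)\log_2\Gamma\qquad\text{and}\qquad\kappa|Z|\le4\sigma b\,(\beta')^b\le\beta^{b-1}.$$

Put $\xi=(b+1)(\log_2\Gamma)/\ell<1$.

Given a formula with $v$ variables and depth at most $\eta v$, set $m=\lceil v/\ell\rceil$ and $h=\lceil\eta v\rceil$. Fix $0<\eta<1-\xi$ so small that, for all large $v$, (5) gives

$$D\le m(b+1)\qquad\text{and}\qquad n_1\le\beta^{mb}.$$

The conditions $m\ge8$ and $2^{h-1}\ge mb+4$ also hold for large $v$. Both kinds of instance then respect the bound on the number of samples. With $\gamma=\eta/(2b+2)$, we further have $2^{h-1}\ge2^{\gamma d}$ for large $v$.

Run the assumed algorithm once for each of the constantly many checksums $c$. For task (a), Lemma 6 shows that $\varphi$ is satisfiable exactly when some run reports a tree that beats the trivial one. For task (b), Lemmas 6 and 7 show that $\varphi$ is satisfiable exactly when some returned tree has a nontrivial subtree at the marker node. Including the constructions, the total time is

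$$\Gamma^{m(b+1)}\,\mathrm{poly}(v)=2^{\xi v}\,\mathrm{poly}(v)=O(2^{(1-\eta)v}).\qquad∎$$

*Proof of Theorem 3.* Apply Lemma 1 with $\beta=1$. Since $\Lambda(1)>1$, a constant $b$ gives $\ell\ge1$. Now $|Z|=\kappa=1$, and there is only one checksum.

Write a 3-CNF of size $u$ as a formula of depth $O(\log u)$. Take $m=\max\{u,8\}$ and a sufficiently large $h=O(\log m)$. By (5), both constructions have polynomial size and take polynomial time. By Lemma 6, the 3-CNF is satisfiable exactly when some $K$-tree beats the trivial tree on the padded data set. By Lemma 7, satisfiability can also be read off any optimal $K$-tree for the single sequence. ∎
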